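\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Linearization of Parabolic Flows:\\ Hartman--Grobman without Spectral Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An old puzzle about parabolic equations is whether the flow near a hyperbolic equilibrium is topologically conjugate to its linearization. The proof for ordinary differential equations runs time backward, which diffusion does not allow. Lu \cite{Lu} solved the puzzle in 1991 for scalar reaction--diffusion equations on an interval, using the wide gaps between the eigenvalues. Here we solve it in every dimension and on every open set, bounded or not, for scalar equations and for gradient systems. The result holds more generally for semilinear equations in Hilbert space with a self-adjoint linear part, bounded below, and a $C^{1,\theta}$ nonlinearity. It needs no compactness and no gap in the spectrum other than the one at zero. As a consequence, on a given bounded domain the Morse index classifies hyperbolic equilibria completely up to local conjugacy.
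\end{abstract}

\section{Introduction}

The local theory of an equilibrium asks three questions about its linearization: 1) does it decide {\it stability}? 2) does it describe the {\it stable and unstable manifolds}? 3) does it describe {\it all nearby trajectories}, up to a continuous change of variables? For hyperbolic equilibria of ordinary differential equations the answers are positive, the third being the Hartman--Grobman theorem \cite{Grobman,Hartman}. For semilinear parabolic equations the first two answers are classical \cite{Henry}. To our knowledge the third has been available only under gap conditions on the spectrum.

This paper answers the third question for reaction--diffusion equations with no such condition. The strategy has a parallel in the study of deep networks by Poggio, Liao, Miranda, Banburski, Boix and Hidary \cite{Poggio}. They too face a gradient flow to which the Hartman--Grobman theorem does not apply. They propose to linearize a family of regularized flows, to analyze the weights one layer at a time through the splitting $W_k=\rho_kV_k$ into norm and direction, and then to let the regularization vanish. Our argument resembles this plan, with a spectral cutoff as the regularization and bands of frequencies as the layers. We use no theorem of \cite{Poggio}. Conjugacy does not in general survive a limit, and most of our work goes into showing that here it does.

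\section{Irreversibility Puzzle}

Near a sink in $\R^n$ a conjugacy is easy to describe. Follow a point backward until it reaches a fixed sphere, and then go forward for the same time with the linear flow. For the heat equation the recipe fails at its first step, because most initial conditions have no past.

The difficulty belongs to the problem as well as to the proof. For every $t>0$, a conjugacy has to match the states that have a past of length $t$ under the nonlinear flow with those that have one under the linear flow. These are thin sets, and they depend on the nonlinearity at all frequencies. The puzzle is why a single homeomorphism should match all of them.

\section{Parabolic flows: definitions}

Let $H$ be a real Hilbert space with norm $\|\cdot\|$. We study
\begin{equation}\label{eq:F}
\dot u=-Au+F(u),\qquad F(0)=0,
\end{equation}
where $A$ is self-adjoint and bounded below. The equilibrium $0$ is assumed {\it hyperbolic}: the spectrum of $A$ misses $(-\mu,\mu)$ for some $\mu>0$. Solutions are mild solutions, that is, continuous curves satisfying Duhamel's formula. We consider two settings.

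\medskip\noindent{\bf Setting I (abstract equations).} For some $C$ and $\theta>0$, and all $x,y$ near $0$ in $H$,
\[
\|F(x)-F(y)\|\le C(\|x\|^\theta+\|y\|^\theta)\|x-y\|.
\]
This holds if $F:H\to H$ is $C^{1,\theta}$ near $0$ and $DF(0)=0$.

\medskip\noindent{\bf Setting II (reaction--diffusion).} Let $\Omega\subset\R^d$ be any open set, $H=L^2(\Omega;\R^N)$, and $\Delta$ the Dirichlet Laplacian. Consider
\begin{equation}\label{eq:RD}
\partial_tu=\Delta u+f(\xi,u),\qquad \xi\in\Omega .
\end{equation}
The function $f(\xi,z)$ is measurable in $\xi$ and $C^1$ in $z$. Its derivative $\partial_zf$ is bounded, and is H\"older continuous in $z$ uniformly in $(\xi,z)$. Let $u_*$ be an equilibrium in the domain of $\Delta$ at which the matrices $\partial_zf(\xi,u_*(\xi))$ are symmetric. Symmetry is automatic for scalar equations and for gradient systems. Translating $u_*$ to $0$ gives \eqref{eq:F} with
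\[
A=-\Delta-\partial_zf(\cdot,u_*),\qquad F(x)=f(\cdot,u_*+x)-f(\cdot,u_*)-\partial_zf(\cdot,u_*)x ,
\]
and we again assume hyperbolicity. This is not a case of Setting I, since in $L^2$ the Lipschitz constant of $F$ need not become small near $0$.

\medskip
Two equations are {\it locally conjugate} at two equilibria if there is a homeomorphism $h:U\to U'$ between open neighborhoods, taking one equilibrium to the other, such that a curve $u:[0,T]\to U$ solves the first equation exactly when $h\circ u$ solves the second. Time is not reparametrized.

For $\lambda>0$ let $P^\lambda$ be the spectral projection of $A$ for $(-\infty,\lambda]$, and let $Q^\lambda=I-P^\lambda$. The operator $A$ is bounded on $P^\lambda H$, and for $t\ge0$
\begin{equation}\label{eq:dich}
\|e^{t(A-\lambda)}P^\lambda\|\le1,\qquad \|e^{-t(A-\lambda)}Q^\lambda\|\le1 .
\end{equation}

\section{Reversible flows and spectral gaps}

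Earlier linearization theorems in infinite dimensions avoid the puzzle in one of two ways.

\begin{itemize}
\item {\it The flow is reversible.} Pugh \cite{Pugh} proved the theorem for invertible maps of Banach spaces. Hein and Pr\"uss \cite{HP} proved it for semilinear equations, such as damped wave equations, whose linear part generates a group. For general noninvertible maps there are partial linearizations \cite{AG}.
\item {\it The spectrum has wide gaps.} Lu \cite{Lu} treated scalar reaction--diffusion equations on an interval by decoupling them along a sequence of invariant manifolds and foliations. Bates and Lu \cite{BL} extended the method to Cahn--Hilliard and phase-field equations that possess inertial manifolds.
\end{itemize}

The second group is the closest to our result, and the use of a nested sequence of manifolds and foliations is Lu's idea. The standard construction of such a sequence asks for infinitely many gaps that dominate the Lipschitz constant of $F$. On an interval the eigenvalues grow like $n^2$ and the gaps are there. On a bounded domain in $\R^d$, Weyl's law gives a mean spacing of order $\lambda^{1-d/2}$, which tends to zero for $d\ge3$. On $\R^d$ itself the spectrum can contain a half-line. For general Lipschitz nonlinearities the gap condition for inertial manifolds cannot be dropped \cite{EZK}.

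Our substitute for gaps is Levinson's principle \cite{Levinson} that a perturbation which is integrable in time needs only bounds like \eqref{eq:dich}. Integrability has been used to linearize reversible nonautonomous systems \cite{BDP}. Nested manifolds defined by rates of decay appear in the work of Foias and Saut on the Navier--Stokes equations \cite{FS}. We also borrow two elementary devices: the comparison of a system of vectors with a nearby orthogonal one, as in Bari's theorem \cite{GK}, and Nakano's observation that $\ell^2$ is unchanged when its exponent is replaced by a sequence tending to $2$ quickly enough \cite{Nakano}. We prove what we need from each of these ideas.

\section{Nonlinear dynamics without gaps}

The proof has two parts.
\begin{enumerate}[(a)]
\item For {\it every} cutoff $\lambda>0$ we construct a reversible flow that is an exact factor of the parabolic one, on a neighborhood that does not depend on $\lambda$. Along a sequence of cutoffs we linearize these regularized flows, one layer at a time.
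\item We show that the linearizing maps and their inverses converge as the regularization parameter $1/\lambda$ tends to zero.
\end{enumerate}
We state four lemmas and deduce the theorem from them. The lemmas are proved in full in the Appendices.

\subsection{Linearization of the regularized flows}

We first cut off $F$ away from the equilibrium. Hyperbolicity then makes the total effect of the nonlinearity small along each trajectory, however long the trajectory stays near $0$.

\begin{lemma}\label{lem:action}
In both settings there are positive constants $r,\theta,C_0$, a Lipschitz map $G:H\to H$ and a bounded Borel function $\omega:H\to[0,\infty)$ with the following properties. We have $G(x)=F(x)$ for $\|x\|\le r$, and $\sup\|G\|<\mu/2$. If $S(t)$ denotes the semiflow of
\begin{equation}\label{eq:G}
\dot u=-Au+G(u),
\end{equation}
then for all $x,y\in H$:
\begin{enumerate}
\item $\|G(x)-G(y)\|\le(\omega(x)+\omega(y))\|x-y\|$, with $\omega(0)=0$ and $\omega(x)=0$ for $\|x\|\ge2r$;
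\item $\int_0^1\omega(S(t)x)\,dt\le C_0\|x\|^\theta$;
\item $\int_0^\infty\omega(S(t)x)\,dt\le\frac1{40}$, and $\|S(t)x\|$ either decays exponentially or tends to infinity.
\end{enumerate}
\end{lemma}

From now on solutions are those of \eqref{eq:G}. For $\lambda>0$, let $\M^\lambda$ be the set of values $u(0)$ of solutions on $(-\infty,0]$ for which $Q^\lambda u$ is bounded. Define an equivalence relation by
\[
x\sim_\lambda y\quad\Longleftrightarrow\quad e^{\lambda t}\|S(t)x-S(t)y\|\to0\ \text{ as }t\to\infty .
\]

\begin{lemma}\label{lem:nest}
For every $\lambda>0$ the following hold.
\begin{enumerate}
\item $\M^\lambda$ is a Lipschitz graph over $P^\lambda H$, and on it $S$ extends to a continuous flow defined for all $t\in\R$.
\item Each $x\in H$ satisfies $x\sim_\lambda\pi^\lambda x$ for exactly one point $\pi^\lambda x\in\M^\lambda$. The map $\pi^\lambda$ is continuous and commutes with $S(t)$.
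\item If $\lambda<\lambda'$, then $\M^\lambda\subset\M^{\lambda'}$ and $\pi^\lambda\pi^{\lambda'}=\pi^\lambda$. For each $x$, $\pi^\lambda x\to x$ as $\lambda\to\infty$.
\end{enumerate}
\end{lemma}

Let $\ell$ be a Lipschitz constant of $G$ and fix $\Lambda\ge\max(\mu,250\ell)$. We use the cutoffs
\[
\lambda_0=\mu/2,\qquad \lambda_k=\Lambda k^2\quad(k\ge1),
\]
whether or not they lie in the spectrum. Write $P_k,Q_k,\M_k,\pi_k$ for the objects at $\lambda_k$, and put $P_{-1}=P_{-2}=0$, $\M_{-1}=\{0\}$, $\pi_{-1}=0$. The $k$-th {\it layer} is $H_k=E_kH$, where $E_k=P_k-P_{k-1}$. Thus $H$ is the orthogonal sum of the layers, and $H_0$ is the unstable space. The nonlinear coordinate of $x$ in layer $k$ is
\[
W_k(x)=E_k(\pi_kx-\pi_{k-1}x).
\]

\begin{lemma}\label{lem:layers}
There are continuous maps $h_k:H\to H_k$, $k\ge0$, such that:
\begin{enumerate}
\item $h_k=h_k\circ\pi_k$, and $h_k(x)=0$ exactly when $W_k(x)=0$;
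\item $h_k(S(t)x)=e^{-tA}h_k(x)$ for $t\ge0$;
\item $h^{(n)}=h_0+\dots+h_n$ maps $\M_n$ homeomorphically onto $P_nH$, for every $n$.
\end{enumerate}
\end{lemma}

\subsection{Validity of the limit}

The choice $\lambda_k=\Lambda k^2$ meets two opposite demands. The layers are wide in absolute terms, so that only neighboring layers interact appreciably. They are narrow in relative terms, so that linearizing a layer distorts its norm by a power very close to one. The two parts of the next lemma express these facts.

\begin{lemma}\label{lem:uniform}
Let $x\in H$.
\begin{enumerate}
\item For $-1\le m<n$,
\[
\frac12\Big(\sum_{k=m+1}^n\|W_k(x)\|^2\Big)^{1/2}\le\|\pi_nx-\pi_mx\|\le\frac32\Big(\sum_{k=m+1}^n\|W_k(x)\|^2\Big)^{1/2}.
\]
\item If $k\ge2$ and one of $\|W_k(x)\|$, $\|h_k(x)\|$ is at most $1$, then
\[
\|h_k(x)\|\le15\big(\|W_k(x)\|+e^{-k}\big),\qquad \|W_k(x)\|\le15\big(\|h_k(x)\|+e^{-k}\big).
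\]
\end{enumerate}
\end{lemma}

\subsection{Main result}

\begin{theorem}\label{thm:main}
In Setting I and in Setting II, equation \eqref{eq:F} is locally conjugate at $0$ to $\dot v=-Av$. More precisely, there is a homeomorphism $h$ of $H$ onto $H$ with $h(0)=0$ and
\[
h(S(t)x)=e^{-tA}h(x)\qquad\text{for all }x\in H,\ t\ge0 .
\]
\end{theorem}

\begin{proof}
Since $\pi_nx\to x$, Lemma \ref{lem:uniform}(1) also holds for $n=\infty$, with $\pi_\infty x=x$. In particular $\sum_k\|W_k(x)\|^2<\infty$. By Lemma \ref{lem:uniform}(2) the orthogonal series
\[
h(x)=\sum_{k\ge0}h_k(x)
\]
converges. By Lemma \ref{lem:layers}, $h$ fixes $0$, satisfies the conjugacy identity, and $P_mh=h^{(m)}\circ\pi_m$. The two parts of Lemma \ref{lem:uniform} give an absolute constant $C$ such that, for $m\ge1$,
\begin{align}
\|Q_mh(x)\|&\le C\big(\|x-\pi_mx\|+e^{-m}\big)&&\text{if }\|x-\pi_mx\|\le\tfrac12,\label{eq:t1}\\
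\|x-\pi_mx\|&\le C\big(\|Q_mh(x)\|+e^{-m}\big)&&\text{if }\|Q_mh(x)\|\le1.\label{eq:t2}
\end{align}

{\it Injectivity.} The point $h(x)$ determines every $\pi_mx$, and hence their limit $x$.

{\it Surjectivity.} Given $\zeta\in H$, take $x_n\in\M_n$ with $h^{(n)}(x_n)=P_n\zeta$. For $k>n$ we have $W_k(x_n)=0$, so $h(x_n)=P_n\zeta$. For $m\le n$, injectivity of $h^{(m)}$ on $\M_m$ gives $\pi_mx_n=x_m$. For large $m$, \eqref{eq:t2} now gives $\|x_n-x_m\|\le C(\|Q_m\zeta\|+e^{-m})$. Hence $x_n$ converges to some $x$. Continuity of $\pi_m$ gives $\pi_mx=x_m$ for all $m$, so $h(x)=\zeta$.

{\it Continuity.} Let $y_i\to x$. For fixed $m$ we have $P_mh(y_i)\to P_mh(x)$ and $\|y_i-\pi_my_i\|\to\|x-\pi_mx\|$. For large $m$, \eqref{eq:t1} gives
\[
\limsup_i\|h(y_i)-h(x)\|\le2C\big(\|x-\pi_mx\|+e^{-m}\big),
\]
and the right side tends to $0$ as $m\to\infty$.

{\it Continuity of the inverse.} Let $h(y_i)\to h(x)$. For fixed $m$ we have $\pi_my_i\to\pi_mx$, by Lemma \ref{lem:layers}(3). For large $m$, \eqref{eq:t2} gives $\limsup_i\|y_i-x\|\le2C(\|Q_mh(x)\|+e^{-m})$, which again tends to $0$.

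Finally, \eqref{eq:F} and \eqref{eq:G} have the same solutions in $U=\{\|x\|<r\}$. So $h:U\to h(U)$ is a local conjugacy.
\end{proof}

\subsection{Why only the Morse index matters}

The {\it Morse index} of the equilibrium is $\dim H_0$. The explicit power-law conjugacy that \cite{Poggio} uses to compare two Hessians extends to our situation and gives a complete classification.

\begin{corollary}\label{cor:index}
Fix a bounded open set $\Omega$ and a number $N$ of components. Take two equations as in Setting II, possibly with different nonlinearities, and a hyperbolic equilibrium of each. They are locally conjugate at these equilibria if and only if the Morse indices agree.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main} it suffices to compare the linear flows of the two operators $A$ and $A'$. The solutions that tend to $0$ as $t\to-\infty$ are exactly those in the unstable space. A local conjugacy therefore maps a neighborhood of $0$ in either unstable space continuously and injectively into the other. By invariance of domain the indices agree.

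Conversely, suppose that they agree. Let $\nu_n$ and $\nu_n'$ be the eigenvalues of $A$ and $A'$, in increasing order and with multiplicity. Then $p_n=\nu_n'/\nu_n>0$ for all $n$. The min--max principle gives $|\nu_n-\nu_n'|\le\|A-A'\|<\infty$. Comparison with a cube containing $\Omega$ gives $\nu_n,\nu_n'\ge cn^{2/d}$ for large $n$, with $c>0$. Thus $p_n-1=O(n^{-2/d})$.

In orthonormal eigenbases, the map $x_n\mapsto\operatorname{sgn}(x_n)|x_n|^{p_n}$ takes $e^{-\nu_nt}x_n$ to $e^{-\nu_n't}$ times the image of $x_n$. The sequence $n^{|p_n-1|}$ is bounded. Considering $s\ge1/n$ and $s<1/n$ separately, we get $s^{p_n}\le C(s+1/n)$ for $0\le s\le1$, and likewise with $1/p_n$ in place of $p_n$. So the map and its inverse preserve $\ell^2$ and obey tail bounds like \eqref{eq:t1}. They are continuous in each coordinate, and hence continuous.
\end{proof}

\section{Examples and a sanity check}

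Setting II asks for a bounded derivative $\partial_zf$. Smooth nonlinearities of arbitrary growth fall under Setting I once the phase space is a Sobolev algebra. Let $u_*$ be a smooth hyperbolic equilibrium of a scalar equation or a gradient system, with $f$ smooth.
\begin{itemize}
\item On a smooth bounded domain with $d\le3$, take $H=H^2\cap H^1_0$ with the norm $\|(A+c)x\|_{L^2}$, for large $c$.
\item On a closed Riemannian manifold of any dimension $d$, take $H=H^{2j}$ with $2j>d/2$ and the norm $\|(A+c)^jx\|_{L^2}$.
\end{itemize}
In each case $A$ is self-adjoint on $H$ with unchanged spectrum, and $F:H\to H$ is smooth with $DF(0)=0$. This covers, for example, all hyperbolic equilibria of the Allen--Cahn equation on these spaces.

As a check, note that $e^{-tA}$ is injective. Theorem \ref{thm:main} therefore implies that $S(t)$ is injective, in agreement with the classical backward uniqueness for such equations. Backward uniqueness is not assumed anywhere in the proof.

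\section{Resolving the irreversibility puzzle}

A typical state $x$ has no past, but each approximation $\pi_kx$ has a distinguished past of infinite length. The conjugacy applies the finite-dimensional recipe to each approximation, and keeps only one layer of the answer. Every layer thus has its own sphere and its own clock, and the full state is never run backward. The thin sets are matched automatically, since the conjugacy identity gives $h(S(t)H)=e^{-tA}H$.

Gaps are unnecessary because the nonlinearity has only a finite total effect on each trajectory. The single gap at zero bounds this effect, and that bound does the work of a gap at every other frequency.

\section{Discussion}

Theorem \ref{thm:main} settles the linearization question for the equations \eqref{eq:RD}, scalar or of gradient type, in all dimensions. It does not cover every parabolic equation, and we leave three questions open.
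\begin{itemize}
\item We use self-adjointness to get \eqref{eq:dich} at every cutoff. Systems whose linearization is not self-adjoint need not satisfy any uniform bound of this kind.
\item We require $F$ to map $H$ to itself. If $F$ loses derivatives, as in the Navier--Stokes and Cahn--Hilliard equations, the basic estimate of Appendix \ref{app:nest} acquires a factor that grows with $\lambda$. For this reason our theorem does not contain the results of \cite{BL}.
\item We obtain a homeomorphism, and make no claim that it is H\"older continuous.
\end{itemize}

\appendix
\bigskip
\begin{center}{\bf APPENDICES}\end{center}

\section{Analysis: The total effect of the nonlinearity}

We prove Lemma \ref{lem:action}. Until the last line of this appendix $r$ is small and variable, and all constants are independent of it.

\subsection{Cutoff}

In both settings, on a ball around $0$,
\[
\|F(x)-F(y)\|\le(\kappa(x)+\kappa(y))\|x-y\|,
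\]
where $\kappa$ is Borel, $\kappa(0)=0$, and $0\le\kappa\le\kappa_0$ for a constant $\kappa_0$. In Setting I take $\kappa(x)=C\|x\|^\theta$. In Setting II, let $L$ bound $\partial_zf$ and take $\kappa(x)=\min(2L,C\|x\|_{L^\infty}^\theta)$, where $\theta$ is the H\"older exponent. A bounded H\"older function is H\"older with every smaller exponent, so in Setting II we may assume $\theta<4/d$.

Let $\chi(s)=\min(1,\max(0,2-s))$. For $\|x\|<2r$ put
\[
G(x)=\chi(\|x\|/r)F(x),\qquad\omega(x)=3\kappa(x),
\]
and let both vanish elsewhere. For $\|x\|<2r$ we have $\|F(x)\|\le2r\kappa(x)$. Write
\[
G(x)-G(y)=\big(\chi(\|x\|/r)-\chi(\|y\|/r)\big)F(x)+\chi(\|y\|/r)\big(F(x)-F(y)\big),
\]
where the last term is absent if $\|y\|\ge2r$. Since $\chi$ is $1$-Lipschitz, property 1 follows. Also $\sup\|G\|\le2r\kappa_0$, and $G$ is $6\kappa_0$-Lipschitz. So \eqref{eq:G} defines a global semiflow, and Gronwall's inequality gives $K\ge1$ with
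\begin{equation}\label{eq:K}
\|S(t)x\|\le K\|x\|\qquad(0\le t\le1).
\end{equation}

\subsection{One unit of time}

In Setting I, property 2 follows from \eqref{eq:K}. In Setting II a solution satisfies $\partial_tu=\Delta u+g$ with $|g|\le3L|u|$ pointwise. The Dirichlet heat kernel is nonnegative, so
\[
|u(t)|\le e^{t\Delta}|u(0)|+3L\int_0^te^{(t-s)\Delta}|u(s)|\,ds
\]
almost everywhere in $\Omega$. Iteration gives $|u(t)|\le e^{3Lt}e^{t\Delta}|u(0)|$. On any open set the Dirichlet kernel is bounded by the Gaussian kernel of $\R^d$ \cite{Davies}. Hence $\|u(t)\|_{L^\infty}\le Ct^{-d/4}\|u(0)\|$ for $0<t\le1$. Property 2 follows because $t^{-\theta d/4}$ is integrable at $0$.

\subsection{The whole trajectory}

Let $u(t)=S(t)x$ and $I_n=\int_n^{n+1}\omega(u(t))\,dt$. If $I_n\ne0$, apply property 2 from the first time in $[n,n+1]$ at which $\|u\|\le2r$. Applying it also from time $n$, we get
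\begin{equation}\label{eq:In}
I_n\le C_0\min(2r,\|u(n)\|)^\theta .
\end{equation}
Since $\|G(u)\|\le\omega(u)\|u\|$, Duhamel's formula gives $\|u(n+1)-e^{-A}u(n)\|\le Cr^\theta\|u(n)\|$.

Let $p_n$ and $q_n$ be the norms of the components of $u(n)$ in the negative and positive spectral subspaces of $A$, and let $m_n=\max(p_n,q_n)$. Then
\[
p_{n+1}\ge e^\mu p_n-2Cr^\theta m_n,\qquad q_{n+1}\le e^{-\mu}q_n+2Cr^\theta m_n .
\]
Take $r$ so small that $2Cr^\theta\le\min(e^\mu-e^{\mu/2},\,e^{-\mu/2}-e^{-\mu})$. If $p_n\ge q_n$, then $p_{n+1}\ge e^{\mu/2}m_n\ge q_{n+1}$. Let $n_*\le\infty$ be the first index with $p_n\ge q_n$. It follows that
\[
m_{n+1}\le e^{-\mu/2}m_n\quad(n+1<n_*),\qquad m_{n+1}\ge e^{\mu/2}m_n\quad(n\ge n_*).
\]
If $n_*=\infty$ or $m_{n_*}=0$, then $u$ decays exponentially. Otherwise $m_n\to\infty$, and $\|u(t)\|\to\infty$ by \eqref{eq:K}.

If $I_n\neq0$, then $m_{n+1}\le2Kr$ by \eqref{eq:K}. At most two indices satisfy $m_{n+1}\le2Kr<m_n$, one with $n+1<n_*$ and one with $n+1=n_*$. The values $m_n\le2Kr$ are dominated by two geometric sequences. By \eqref{eq:In},
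\[
\sum_nI_n\le2C_0(2r)^\theta+\frac{2C_0(4Kr)^\theta}{1-e^{-\theta\mu/2}} .
\]
We fix $r$ so that this is at most $1/40$ and $2r\kappa_0<\mu/2$. \qed

\section{Analysis: The regularized flows}\label{app:nest}

We prove Lemma \ref{lem:nest}. Fix $\lambda>0$, write $P=P^\lambda$ and $Q=Q^\lambda$, and put $\gamma=1/19$.

\subsection{The two-point problem}

Let $u,v$ be solutions on $[a,b]$. Put
\[
w(t)=e^{\lambda t}(u(t)-v(t)),\qquad M=\max_{[a,b]}\|w\|,\qquad\beta=\omega(u)+\omega(v).
\]
Then $\int_a^b\beta\le1/20$, and $\dot w=-(A-\lambda)w+g$ in the mild sense, with $\|g\|\le\beta\|w\|$. Integrate $Qw$ forward from $a$ and $Pw$ backward from $b$. By \eqref{eq:dich},
\begin{equation}\label{eq:PQ}
\|Qw(t)\|\le\|Qw(a)\|+M\int_a^t\beta,\qquad \|Pw(t)\|\le\|Pw(b)\|+M\int_t^b\beta .
\end{equation}
Adding these and absorbing $M/20$ gives
\begin{equation}\label{eq:two}
M\le(1+\gamma)\big(\|Qw(a)\|+\|Pw(b)\|\big).
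\end{equation}
Note that $(1+\gamma)/20=\gamma$.

We claim that {\it for any $p\in PH$ and $q\in QH$ there is a unique solution on $[a,b]$ with $Qu(a)=q$ and $Pu(b)=p$.} Uniqueness follows from \eqref{eq:two}. For existence take $a=0$. For $y\in PH$ and $0\le s\le b$ let
\[
\Phi_s(y)=e^{sA}PS(s)(y+q)=y+\int_0^se^{tA}PG\big(S(t)(y+q)\big)\,dt .
\]
By \eqref{eq:two} on $[0,s]$, we have $\|y-y'\|\le C_1\|\Phi_s(y)-\Phi_s(y')\|$. By the integral formula, $\Phi_{s'}-\Phi_s$ has Lipschitz constant at most $C_2|s'-s|$. Both constants are uniform for $s,s'\in[0,b]$. If $\Phi_s$ is bijective and $C_1C_2|s'-s|<1$, the contraction principle shows that
\[
\Phi_{s'}=\big(I+(\Phi_{s'}-\Phi_s)\circ\Phi_s^{-1}\big)\circ\Phi_s
\]
is bijective. Since $\Phi_0=I$, finitely many steps show that $\Phi_b$ is bijective. This proves the claim.

\subsection{The manifold}

Let $u,v$ be solutions on $(-\infty,0]$ with $Qu,Qv$ bounded. Since $\lambda>0$, we have $Qw(a)\to0$ as $a\to-\infty$. With $\delta=u-v$, \eqref{eq:two} and \eqref{eq:PQ} give
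\begin{equation}\label{eq:slow}
\|\delta(t)\|\le2e^{-\lambda t}\|P\delta(0)\|\quad(t\le0),\qquad \|Q\delta(0)\|\le\gamma\|P\delta(0)\| .
\end{equation}
So such a solution is determined by $Pu(0)$.

Given $p\in PH$, let $u_n$ be the solution on $[-n,0]$ with $Qu_n(-n)=0$ and $Pu_n(0)=p$. Duhamel's formula gives $\|Qu_n\|\le\sup\|G\|/\lambda$. For $n'>n$, \eqref{eq:two} gives
\[
\max_{-n\le t\le 0}e^{\lambda t}\|u_{n'}(t)-u_n(t)\|\le2e^{-\lambda n}\sup\|G\|/\lambda .
\]
Hence $u_n$ converges locally uniformly to a solution on $(-\infty,0]$ with $Pu(0)=p$ and $Qu$ bounded. Thus $\M^\lambda$ is the graph of a $\gamma$-Lipschitz map $\phi^\lambda:PH\to QH$, with
\begin{equation}\label{eq:phi}
\sup\|\phi^\lambda\|\le\sup\|G\|/\lambda .
\end{equation}
These solutions extend forward, and their time translates are of the same kind. They therefore define a flow on $\M^\lambda$, which is continuous by \eqref{eq:slow}. This proves part 1.

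\subsection{The equivalence classes}

Suppose $x\sim_\lambda y$ and let $\delta(t)=S(t)x-S(t)y$. Letting $b\to\infty$ in \eqref{eq:two} and \eqref{eq:PQ} gives
\begin{equation}\label{eq:fast}
\|\delta(t)\|\le2e^{-\lambda t}\|Q\delta(0)\|\quad(t\ge0),\qquad \|P\delta(0)\|\le\gamma\|Q\delta(0)\| .
\end{equation}
We show that {\it the class of $x$ is the graph of a $\gamma$-Lipschitz map $\psi^\lambda(x,\cdot):QH\to PH$, and $\psi^\lambda$ is jointly continuous.} In view of \eqref{eq:fast}, it suffices to find for each $q\in QH$ a point $y\sim_\lambda x$ with $Qy=q$, and to show that it depends continuously on $x$.

\begin{enumerate}
\item {\it Existence.} Let $u(t)=S(t)x$. Let $v_n$ be the solution with $Qv_n(0)=q$ and $Pv_n(n)=Pu(n)$, and put $w_n=e^{\lambda t}(v_n-u)$. By \eqref{eq:two}, $\|w_n\|\le M_0:=2\|q-Qx\|$ on $[0,n]$. We first check that
\[
\eta_j:=\sup_{n\ge j}\int_j^n\big(\omega(u)+\omega(v_n)\big)\,dt\longrightarrow0\qquad(j\to\infty).
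\]
If $\|u(t)\|\to\infty$, then for large $j$ both $u$ and $v_n$ stay outside the ball of radius $2r$ on $[j,n]$, and $\eta_j=0$. Otherwise $u$ decays exponentially, and Lemma \ref{lem:action}(2) gives $\eta_j\le2C_0\sum_{i\ge j}(\|u(i)\|+M_0e^{-\lambda i})^\theta\to0$.

By \eqref{eq:PQ}, $\|Pw_n(t)\|\le M_0\eta_j$ for $j\le t\le n$. Applying \eqref{eq:two} to $v_n$ and $v_j$ on $[0,j]$ gives $\|v_n(0)-v_j(0)\|\le2M_0\eta_j$. So $v_n(0)$ converges to a point $y$ with $Qy=q$.

The function $w=e^{\lambda t}(S(t)y-u)$ is the pointwise limit of $w_n$. Hence it is bounded and $Pw(t)\to0$. Its forcing term $g$ is then integrable on $[0,\infty)$, and
\[
Qw(t)=e^{-t(A-\lambda)}Qw(0)+\int_0^te^{-(t-s)(A-\lambda)}Qg(s)\,ds .
\]
Since $Q$ is the spectral projection for the open half-line $(\lambda,\infty)$, the contractions $e^{-t(A-\lambda)}Q$ tend to $0$ strongly. Dominated convergence gives $Qw(t)\to0$. Thus $y\sim_\lambda x$.

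\item {\it Continuity.} Let $y\sim_\lambda x$ and $y'\sim_\lambda x'$, with $Qy=Qy'=q$. Let $u,v,u',v'$ be the solutions starting at $x,y,x',y'$. Fix $T>0$ and put $M=\max_{[0,T]}e^{\lambda t}\|v'-v\|$. Since $v'(T)\sim_\lambda u'(T)$, \eqref{eq:fast} gives
\[
\|P(v'-v)(T)\|\le\gamma\|(v'-v)(T)\|+(1+\gamma)\|(u'-v)(T)\| .
\]
By \eqref{eq:two}, $M\le\gamma(1+\gamma)M+(1+\gamma)^2e^{\lambda T}\|(u'-v)(T)\|$. Therefore
\[
\|y'-y\|\le M\le2e^{\lambda T}\|u'(T)-v(T)\| .
\]
As $x'\to x$ the right side tends to $2e^{\lambda T}\|u(T)-v(T)\|$, which is arbitrarily small for large $T$.
\end{enumerate}

\subsection{The projection}

A point $p+q$ lies in $\M^\lambda$ and in the class of $x$ exactly when $p=\psi^\lambda(x,q)$ and $q=\phi^\lambda(p)$. This is a fixed point problem for a uniform contraction that depends continuously on $x$. So it has a unique solution $\pi^\lambda x$, continuous in $x$. The semiflow preserves $\M^\lambda$ and $\sim_\lambda$, and hence commutes with $\pi^\lambda$. This proves part 2.

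For $\lambda<\lambda'$ we have $\|Q^{\lambda'}u\|\le\|Q^\lambda u\|$. So $\M^\lambda\subset\M^{\lambda'}$, and the two flows agree on $\M^\lambda$. Also $\sim_{\lambda'}$ implies $\sim_\lambda$, which gives $\pi^\lambda\pi^{\lambda'}=\pi^\lambda$. Finally, \eqref{eq:fast} and \eqref{eq:phi} give
\[
\|x-\pi^\lambda x\|\le2\big(\|Q^\lambda x\|+\sup\|G\|/\lambda\big),
\]
which tends to $0$ as $\lambda\to\infty$. This proves part 3. \qed

\section{Analysis: The layers}

We prove Lemmas \ref{lem:layers} and \ref{lem:uniform}. Write $\delta_k=\pi_kx-\pi_{k-1}x$, so that $W_k=E_k\delta_k$. Both $\pi_kx$ and $\pi_{k-1}x$ lie in $\M_k$, so \eqref{eq:slow} applies to them with $\lambda=\lambda_k$. For $k\ge1$ they are equivalent at the cutoff $\lambda_{k-1}$, so \eqref{eq:fast} applies with $\lambda=\lambda_{k-1}$. Hence, for all $k\ge0$,
\begin{equation}\label{eq:near}
\|Q_k\delta_k\|\le\gamma\|\delta_k\|,\qquad\|P_{k-1}\delta_k\|\le\gamma\|\delta_k\|,\qquad\|\delta_k\|\le1.01\,\|W_k\| .
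\end{equation}
The last inequality follows from the first two by orthogonality.

\subsection{Almost orthogonality}

Let $\delta_k(t)=S(t)\pi_kx-S(t)\pi_{k-1}x$ for $t\in\R$, and let $g(t)$ be the difference of the values of $G$ along these two solutions. Then $\|g(t)\|\le\ell\|\delta_k(t)\|$. Since $Q_{k+1}\delta_k(t)$ is bounded for $t\le0$, Duhamel's formula and \eqref{eq:slow} give
\[
\|Q_{k+1}\delta_k\|=\Big\|\int_{-\infty}^0e^{tA}Q_{k+1}g(t)\,dt\Big\|\le\frac{2\ell\,\|\delta_k\|}{\lambda_{k+1}-\lambda_k}.
\]
For $k\ge2$, \eqref{eq:fast} shows that $e^{tA}P_{k-2}\delta_k(t)\to0$ as $t\to\infty$, and gives
\[
\|P_{k-2}\delta_k\|=\Big\|\int_0^\infty e^{tA}P_{k-2}g(t)\,dt\Big\|\le\frac{2\ell\,\|\delta_k\|}{\lambda_{k-1}-\lambda_{k-2}}.
\]
Both denominators are at least $\Lambda(k+1)/6$. Decompose
\[
\delta_k-W_k=E_{k-1}\delta_k+E_{k+1}\delta_k+R_k,\qquad R_k=P_{k-2}\delta_k+Q_{k+1}\delta_k .
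\]
Since $\Lambda\ge250\ell$, we have $\|R_k\|\le\|W_k\|/(10(k+1))$. By \eqref{eq:near}, $\|E_{k\pm1}\delta_k\|\le0.06\|W_k\|$. Each of the families $(E_{k-1}\delta_k)_k$ and $(E_{k+1}\delta_k)_k$ is orthogonal. Using the Cauchy--Schwarz inequality for the terms $R_k$, we obtain
\[
\Big\|\sum_{k=m+1}^n(\delta_k-W_k)\Big\|\le\Big(0.12+\frac{1}{10}\cdot\frac{\pi}{\sqrt6}\Big)\Big(\sum_{k=m+1}^n\|W_k\|^2\Big)^{1/2}.
\]
The constant is less than $1/2$. The $W_k$ are orthogonal, and the $\delta_k$ sum to $\pi_nx-\pi_mx$. This proves Lemma \ref{lem:uniform}(1).

\subsection{Adding one layer}

We show that
\[
\Gamma_k:\M_k\to\M_{k-1}\times H_k,\qquad\Gamma_k(x)=(\pi_{k-1}x,\,W_k(x)),
\]
is a homeomorphism. It is continuous, and for $k=0$ it is the projection of the graph $\M_0$ onto $H_0$. Let $k\ge1$, $y\in\M_{k-1}$ and $z\in H_k$. Put $\bar z=E_ky+z$. A point $x$ lies in $\M_k$ and has $\Gamma_k(x)=(y,z)$ exactly when $x=p+\bar z+q$, with $p\in P_{k-1}H$, $q\in Q_kH$ and
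\[
p=\psi^{\lambda_{k-1}}(y,\bar z+q),\qquad q=\phi^{\lambda_k}(p+\bar z).
\]
The right sides form a uniform contraction in $(p,q)$ that depends continuously on $(y,z)$. So there is exactly one such $x$, and it is continuous in $(y,z)$.

The zero set of $W_k$ in $\M_k$ is $\M_{k-1}$, which is invariant in both time directions. Since the flows on $\M_k$ and $\M_{k-1}$ are invertible, $\pi_{k-1}:\M_k\to\M_{k-1}$ commutes with $S(t)$ for all real $t$.

\subsection{Normalized dynamics}

Let $x\in\M_k\setminus\M_{k-1}$, and write
\[
W_k(S(t)x)=\rho_k(t)V_k(t),\qquad\rho_k(t)>0,\quad\|V_k(t)\|=1,\quad t\in\R .
\]
The operator $A$ is bounded on $H_k$, so this curve is $C^1$ and satisfies $\dot W_k=-AW_k+E_kg$. Therefore
\begin{equation}\label{eq:rho}
\frac{\dot\rho_k}{\rho_k}=-\langle AV_k,V_k\rangle+\varepsilon(t),\qquad\int_{\R}|\varepsilon|\le\frac1{10},\qquad|\varepsilon|<\frac{\mu}{\rho_k}.
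\end{equation}
The first bound on $\varepsilon$ comes from Lemma \ref{lem:action}(1), Lemma \ref{lem:action}(3) and \eqref{eq:near}. The second comes from $\sup\|G\|<\mu/2$.

The number $\langle AV_k,V_k\rangle$ is negative for $k=0$ and positive for $k\ge1$. Its absolute value lies in an interval $[a_k,b_k]\subset[\mu,\infty)$ that contains the spectrum of $|A|$ on $H_k$. For $k\ge2$ we take $a_k=\lambda_{k-1}$ and $b_k=\lambda_k$.

By \eqref{eq:rho}, $\rho_k$ tends to $0$ at one end of the time axis and to $\infty$ at the other. Whenever $\rho_k=1$, its derivative is nonzero, with a sign that depends only on $k$. So there is exactly one time $\tau=\tau_k(x)$ with $\rho_k(\tau)=1$, and it depends continuously on $x$. Define
\[
h_k(x)=e^{\tau A}V_k(\tau),
\]
and put $h_k=0$ on $\M_{k-1}$. Extend $h_k$ to $H$ by $h_k=h_k\circ\pi_k$. Since $\tau_k(S(t)x)=\tau_k(x)-t$, parts 1 and 2 of Lemma \ref{lem:layers} hold.

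\begin{enumerate}
\item {\it Distortion.} The conditions $\|W_k(x)\|\le1$ and $\|h_k(x)\|\le1$ are equivalent. Indeed, each says that $\tau\le0$ if $k\ge1$, and that $\tau\ge0$ if $k=0$. When they hold, \eqref{eq:rho} and the spectral theorem give
\[
\tfrac12e^{-b_k|\tau|}\le\|W_k(x)\|\le2e^{-a_k|\tau|},\qquad e^{-b_k|\tau|}\le\|h_k(x)\|\le e^{-a_k|\tau|}.
\]
Eliminating $\tau$,
\begin{equation}\label{eq:power}
\|h_k(x)\|\le2\|W_k(x)\|^{a_k/b_k},\qquad\|W_k(x)\|\le2\|h_k(x)\|^{a_k/b_k}.
\end{equation}
The first inequality shows that $h_k$ is continuous also where $W_k$ vanishes.

For $k\ge2$ we have $a_k/b_k=(1-1/k)^2\ge1-2/k$. If $e^{-k}\le s\le1$, then $s^{a_k/b_k}\le e^2s$. If $0\le s<e^{-k}$, then $s^{a_k/b_k}\le e^{2-k}$. Since $2e^2<15$, \eqref{eq:power} proves Lemma \ref{lem:uniform}(2).

\item {\it Invertibility.} Consider the continuous map $x\mapsto(\pi_{k-1}x,h_k(x))$ from $\M_k$ to $\M_{k-1}\times H_k$. For $\zeta\in H_k\setminus\{0\}$ there is a unique $\tau$ with $\|e^{-\tau A}\zeta\|=1$, and it is continuous in $\zeta$. By the definition of $h_k$, the pair $(y,\zeta)$ has exactly one preimage, namely
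\[
x=S(-\tau)\,\Gamma_k^{-1}\big(S(\tau)y,\ e^{-\tau A}\zeta\big).
\]
The only preimage of $(y,0)$ is $y$. The inverse is continuous for $\zeta\ne0$ by this formula. It is continuous at $\zeta=0$ by the second inequality in \eqref{eq:power} and the continuity of $\Gamma_k^{-1}$. So the map is a homeomorphism.
\end{enumerate}

On $\M_n$ we have $h^{(n)}=h^{(n-1)}\circ\pi_{n-1}+h_n$, with $h^{(-1)}=0$. Induction on $n$ now gives Lemma \ref{lem:layers}(3). \qed

\end{document}
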